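# A (6+o(1))-approximation for k-connected subgraphs when k = o(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-Connected Subgraph problem asks for a cheapest $k$-node-connected spanning subgraph of an $n$-node graph with nonnegative edge costs. We obtain ratio $6+o(1)$ whenever $k=o(n)$, for both directed and undirected graphs. More precisely, the ratio is $6+200k/n$ for directed graphs with $n\ge 200k$. It is $6+O((k/n)^{1/3})$ for undirected graphs with $n\ge c_0k$, where $c_0$ is a large absolute constant. Both bounds are relative to the standard LP.

The ratio $O(\log k\cdot\log\frac{n}{n-k})$ of [Nutov, SODA 2009] was recently improved to 12 for directed graphs and 23 for undirected graphs [Belgi and Nutov, 2026]. Ratio 6 was known for undirected graphs with $n\ge k^3$ [Cheriyan and Végh 2014; Fukunaga, Nutov and Ravi 2015].

As an additional result, we lower the undirected ratio from 23 to 20 for all $n$ and $k$.

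## 1 Introduction

### 1.1 Problem considered and related work

A graph is *$k$-connected* if it has more than $k$ nodes and stays connected (strongly connected, if directed) after any $k-1$ or fewer nodes are deleted. We study the following problem.

**k-Connected Subgraph**
*Instance:* An integer $k\ge1$ and a simple $k$-connected graph $G=(V,E)$, directed or undirected, with costs $c_e\ge0$.
*Objective:* Find $J\subseteq E$ of minimum cost such that $(V,J)$ is $k$-connected.

Let $n=|V|$ and $q=n-k$, and let opt be the optimal cost.

One line of work raises the connectivity one unit at a time [4, 13, 5]. It led to Nutov's ratio $O(\log k\cdot\log\frac{n}{n-k})$ [14], which is $O(\log k)$ for $k=o(n)$. A single such step is now known to admit ratio $13/4$ in directed graphs and $17/3$ in undirected graphs [1].

A second line treats undirected graphs with $n$ much larger than $k$. Cheriyan and Végh [3] obtained ratio 6 for $n\ge k^3(k-1)+k$, and Fukunaga, Nutov and Ravi [9] extended it to $n\ge k^3$. Nutov [15] obtained $4+2/\ell$ for $n\ge2^{\ell-1}k^{2\ell+1}$. For small $k$, the ratios of Kortsarz and Nutov [12], such as $k+1$ for directed graphs, are also relevant.

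Belgi and Nutov [2] recently gave the first constant ratios for all $n$ and $k$: $12-11/q$ for directed graphs and $23-20/q$ for undirected graphs. Their paper is the closest to ours.

We use the LP of Frank and Jordán [8]. A *pair* $X=(S_X,T_X)$ consists of two disjoint node sets, its *source shore* and its *sink shore*. Its *boundary* is $\Gamma_X=V\setminus(S_X\cup T_X)$, and its *demand* is
$$f(X)=k-|\Gamma_X|=|S_X|+|T_X|-q .$$
A *cut* is a pair with nonempty shores and positive demand. An edge *covers* $X$ if it goes from $S_X$ to $T_X$, and $x(X)$ is the sum of $x_e$ over these edges.

A cut is *violated* by $J$ if no edge of $J$ covers it. Let $\mathcal F_J$ be the family of these cuts, so $(V,J)$ is $k$-connected exactly when $\mathcal F_J=\emptyset$. For a family $\mathcal F$ of cuts put
$$\mathcal P(\mathcal F)=\{x\in[0,1]^E:\ x(X)\ge f(X)\ \text{ for all }X\in\mathcal F\}.$$
Let $x^*$ minimize the cost over $\mathcal P(\mathcal F_\emptyset)$, and let $\tau$ be its cost. By Menger's theorem, $\tau\le\mathsf{opt}$.

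### 1.2 Results and techniques

**Theorem 1.1.** *k-Connected Subgraph has a deterministic polynomial time algorithm whose solution costs at most*

*(i) $(6+200k/n)\,\tau$, for directed graphs with $n\ge200k$;*

*(ii) $(6+200\varepsilon)\,\tau$, for undirected graphs with $n\ge700k/\varepsilon^3$, where $1/\varepsilon\ge200$ is any integer.*

*In particular, the ratio is $6+o(1)$ in both cases when $k=o(n)$.*

**Theorem 1.2.** *Undirected k-Connected Subgraph admits ratio 20 for all $n$ and $k$.*

For $k=o(n)$, part (i) lowers the directed ratio from 12 to $6+o(1)$. Part (ii) lowers the undirected ratio from 23 to $6+o(1)$ in the range $n^{1/3}<k=o(n)$. For undirected graphs with $n\ge k^3$, the ratios of [9, 15] remain better. Theorem 1.2 improves on [2] whenever $q\ge7$. We do not improve the directed ratio for $k>n/200$, and we have not optimized the constants in the conditions on $n$.

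We build on several known ideas.

- Covering all cuts whose source shore lies in a given set is an integral problem [7]. It has been used for this problem in [11, 3, 15].
- Rounding at a tight cut, called a *pivot*, is due to Belgi and Nutov [2]. So are the use of a degree cover to locate small shores and the prices in Section 4.
- Restarting with a small violated cut as a certificate of failure comes from [3].

The new ingredients are the following.

- We merge certificates into classes. If a class becomes large, we extract from it many nodes with a small joint neighborhood. This yields two root sets so far apart that no small shore meets both. The degree cover is then discarded, apart from a cheap portion.
- In directed graphs, the size that the roots guarantee for the shores matches the number of missing high-degree nodes. Four purchases of cost $\tau$ then complete the solution.
- In undirected graphs, suppose all violated shores have size at least $s$, where $6s\le q$. We show that an extreme point is half-integral or has a pivot with both shores of size at least $2s$. This is an undirected counterpart of the five-biset lemma of [2], and it also gives Theorem 1.2.

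## 2 Algorithm for directed graphs (Proof of Theorem 1.1(i))

Let $N_J[S]$ consist of $S$ and its out-neighbors in $J$. If $X\in\mathcal F_J$ then $N_J[S_X]\subseteq S_X\cup\Gamma_X$, so
$$|S_X|>|N_J[S_X]|-k. \tag{2.1}$$
In particular, $|S_X|>k$ if $S_X$ contains a node of out-degree at least $2k$.

**Definition 2.1.** Write $X\le Y$ if $S_X\subseteq S_Y$ and $T_X\supseteq T_Y$. The *corners* of $X,Y$ are
$$X\wedge Y=(S_X\cap S_Y,\,T_X\cup T_Y),\qquad X\vee Y=(S_X\cup S_Y,\,T_X\cap T_Y).$$
Two pairs *cross* if their source shores intersect and their sink shores intersect. Two members of $\mathcal F$ are *uncrossable* in $\mathcal F$ if each corner belongs to $\mathcal F$ or has demand at most 0. A member $X$ is *tight* for $x$ if $x(X)=f(X)$.

The demand is modular, and each edge covers at least as many of $X,Y$ as of their corners. Hence we have:

(∗) Two members of $\mathcal F_J$ with intersecting source shores are uncrossable in $\mathcal F_J$ if and only if they cross or $|S_X\cup S_Y|\le q$. The same holds with the roles of the shores exchanged.

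Every LP below can be separated by minimum node-cut computations, with infinite capacity on $J$ and with prescribed nodes forced into or out of the shores. So optimal extreme points can be found in polynomial time.

Let $x\in\mathcal P(\mathcal F_J)$ and $x_{ut}>0$. The tight cuts with $u\in S_X$ and $t\in T_X$ are closed under taking corners. The least one that also has $v\in S_X$, if there is one, is denoted $M(ut,v)$ and is found by a maximum flow. Every tight cut $X$ is covered by some $ut$ with $x_{ut}>0$, and then $M(ut,v)\le X$ for all $v\in S_X$.

The next two lemmas are known in essence [7, 2]. We prove them because Section 3 reuses the argument. The first holds for undirected graphs too. There, the *reverse* of $X$ is $X^*=(T_X,S_X)$.

**Lemma 2.1.** *Let $x$ be an extreme point of $\mathcal P(\mathcal F)$. Let $E'=\{e:0<x_e<1\}$, and let $a_X\in\{0,1\}^{E'}$ indicate the edges covering $X$. There is a family $\mathcal L$ of tight members whose vectors form a basis of $\mathbb R^{E'}$ and in which any two uncrossable members are comparable. If the graph is undirected and $\mathcal F=\mathcal F_J$, this remains true after reversing any members of $\mathcal L$.*

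*Proof.* For tight uncrossable $X,Y$ we have
$$f(X)+f(Y)=x(X)+x(Y)\ge x(X\wedge Y)+x(X\vee Y)\ge f(X\wedge Y)+f(X\vee Y)=f(X)+f(Y).$$
So the corners in $\mathcal F$ are tight, any other corner has vector zero, and $a_X+a_Y=a_{X\wedge Y}+a_{X\vee Y}$.

Put $\ell(X)=|S_X|+n-|T_X|$ and $\phi(X)=\ell(X)(2n-\ell(X))\ge0$. Represent each point of the cone generated by the tight vectors as $\sum\lambda_Xa_X$, with $\lambda\ge0$ and $\sum\lambda_X\phi(X)$ minimum. The support has no two incomparable uncrossable members. Indeed, $\ell$ is modular and $\phi$ is strictly concave in $\ell$, so moving weight to the corners would lower the objective. In the undirected case reversal changes neither $a_X$ nor $\phi(X)$.

The cone has full dimension because $x$ is extreme, and there are finitely many supports. So some support spans $\mathbb R^{E'}$, and we take a basis from it. ∎

Suppose that members of $\mathcal L$ with intersecting source shores are comparable. Then $\mathcal L$ is a forest, in which the parent of $X$ is the least member strictly above it. The members covered by an arc form an upward path.

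Subtract from each row $a_X$ the rows of the children of $X$. After this *differencing*, an arc has entry $+1$ at the bottom of its path, entry $-1$ at the parent of the top (if the top has a parent), and 0 elsewhere. The right-hand sides of the tight equations remain integers.

**Lemma 2.2.** *For directed graphs the following hold.*

*(i) An extreme point of $\mathcal P(\mathcal F)$ is integral if any two tight members with intersecting source shores are uncrossable. The same holds for sink shores.*

*(ii) (Area cover.) Let $x\in\mathcal P(\mathcal F_J)$ and $|U|\le q$. All $X\in\mathcal F_J$ with $S_X\subseteq U$ can be covered in polynomial time, at cost at most $\sum_{uv:\,u\in U}c_{uv}x_{uv}$. The symmetric statement holds for sink shores.*

*(iii) (Pivot cover.) Let $Q\in\mathcal F_J$ be tight for $x\in\mathcal P(\mathcal F_J)$. All members of $\mathcal F_J$ that cross $Q$ can be covered in polynomial time, at cost at most $\sum c_{uv}x_{uv}$ over the arcs with $u\in S_Q$ or $v\in T_Q$.*

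*Proof.* (i) After differencing, each column has at most one $+1$ and one $-1$. So the matrix is totally unimodular.

(ii) By (∗) and (i), the polytope of this subfamily is integral. It contains the restriction of $x$ to the arcs with tail in $U$.

(iii) Consider the subfamily of members comparable to $Q$, and a basis $\mathcal L$ for an extreme point of its polytope. The members $X\le Q$ of $\mathcal L$ form a forest, since their sink shores all contain $T_Q$. The members above $Q$ form a forest in the reverse order. Difference both forests and negate the rows of the second.

An arc that covers members of both forests covers everything in between, so its paths reach both roots. Thus every column again has at most one $+1$ and one $-1$, and the polytope is integral.

Its face $z(Q)=f(Q)$ contains the restriction of $x$ to the stated arcs. Take a cheapest integral point $z$ of this face. If $Y\in\mathcal F_J$ crosses $Q$, then
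$$z(Y)\ge z(Y\wedge Q)+z(Y\vee Q)-z(Q)\ge f(Y\wedge Q)+f(Y\vee Q)-f(Q)=f(Y)>0.\qquad∎$$

Unless we say otherwise, area covers are taken with $J=\emptyset$ and $x=x^*$, for source shores.

### 2.1 The algorithm

For an arc set $F$, let $K_1(F)$ be the set of nodes of out-degree at least $2k$. Let $K_2(F)$ be the set of nodes of out-degree at least $k+\lfloor q/2\rfloor$. Define
$$\mu(F)=\min\{\,k-|K_1(F)|,\ (k-|K_2(F)|)/2\,\}.$$
The algorithm rests on two statements, proved in Sections 2.2 and 2.3, and on a counting lemma.

**Theorem 2.1.** *Let $q\ge4k$. Given an arc set $F$, one can find in polynomial time either an arc set $I$ with $c(I)\le4\tau$ such that $F\cup I$ is $k$-connected, or a cut $X\in\mathcal F_F$ with $|S_X|<\mu(F)$.*

**Theorem 2.2.** *Let $J$ be a directed or undirected graph with all (out-)degrees at least $k$. Let $0<s\le k$, and let $m\ge1$ be an integer. Let $\mathcal S$ be a given family of source shores of cuts in $\mathcal F_J$, each of size less than $s$, forming a connected hypergraph on a node set $C$.*

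*Suppose that for every $Z$ with $|Z|\le14m+4k$, some node of $C$ has at least $7s/6$ (out-)neighbors outside $Z$. Then one can find in polynomial time a set $B$ with $|B|\ge m$ and $|N_J[B]|\le14m+4k$.*

**Lemma 2.3.** *Let $q\ge4k$. Let $z\in[0,1]^E$ give every node in-degree at least $k$, and let $Z\subseteq V$ satisfy $2|Z|+k\le q/3$. Put $d(u)=\sum_{v\notin Z}z_{uv}$. Let $W$ consist of $k$ nodes with the largest values of $d$, and let $\rho=\min_{w\in W}d(w)$. If every $w\in W$ has out-degree at least $\lfloor d(w)\rfloor$ in $F$, then $\rho\ge\frac76\mu(F)$.*

*Proof.* We may assume $\mu=\mu(F)>0$. Put $N=n-|Z|$. Then $d(u)\le N$ for all $u$, and $\sum_ud(u)\ge kN$. Hence
$$\sum_{w\in W}(N-d(w))\le\sum_{u\notin W}d(u)\le q\rho .$$
At least $2\mu$ nodes of $W$ lie outside $K_2(F)$, and each of them has $N-d(w)\ge q/2-|Z|$. At least $\mu$ of these also lie outside $K_1(F)$, and for them the lower bound is larger by $q/2-k$. Therefore
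$$q\rho\ge2\mu(q/2-|Z|)+\mu(q/2-k)\ge\tfrac76\,q\mu.\qquad∎$$

We now prove Theorem 1.1(i). Let $m=\lceil n/200\rceil$, so $k\le m\le n/100$. Every set $Z$ with $|Z|\le14m+4k$ satisfies $2|Z|+k\le0.325n\le q/3$.

Compute a cheapest arc set $J$ with all in-degrees and out-degrees at least $k$. This is a bipartite degree problem, and $x^*$ is feasible for its integral LP. So $c(J)\le\tau$.

**Phase 1.** Maintain a partition of $V$ into classes, initially singletons. While every class has at most $q$ nodes, do the following.

Let $F$ be $J$ together with an area cover of each class, so $c(F)\le2\tau$. Apply Theorem 2.1 to $F$. If it completes $F$, stop with cost at most $6\tau$. Otherwise it returns a cut $X\in\mathcal F_F$ with $|S_X|<\mu(F)\le\mu(J)$. The set $S_X$ lies in no single class. Record it, merge the classes that it meets, and discard $F$.

There are fewer than $n$ iterations. If the algorithm has not stopped, some class $C$ has more than $q$ nodes.

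**Phase 2.** The class $C$ meets every set of $k$ nodes. Apply Lemma 2.3 with $z$ the indicator of $J$ and $F=J$. It shows that the sets recorded in $C$ satisfy the hypothesis of Theorem 2.2 with $s=\mu(J)$. Compute $B$ and put $Z=N_J[B]$.

Let $R$ consist of the $k$ nodes of $B$ whose outgoing arcs in $J$ are cheapest. Define $d,W,\rho$ as in Lemma 2.3, now with $z=x^*$. Build a new arc set $F$ from three parts:

1. the arcs of $J$ leaving the nodes of $R$, of cost at most $(k/m)\tau$;
2. an area cover of $V\setminus R$, of cost at most $\tau$;
3. an area cover of $V\setminus W$ and, for each $w\in W$, the $\lfloor d(w)\rfloor$ cheapest arcs from $w$ to $V\setminus Z$.

The third part costs at most $\tau$, because its two portions are charged to $x^*$ on arcs with different tails.

The source shore of any $X\in\mathcal F_F$ contains some $r\in R$ and some $w\in W$. So $N_F[S_X]$ has at least $k+1$ nodes in $Z$ and at least $\lfloor\rho\rfloor$ nodes outside $Z$. By (2.1) and Lemma 2.3, $|S_X|>\rho\ge\mu(F)$.

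Theorem 2.1 must therefore complete $F$. The total cost is at most $(6+k/m)\tau\le(6+200k/n)\tau$. ∎

### 2.2 Proof of Theorem 2.1

Call a cut *wide* if $|T_X|>q/2$. The source shore of a wide violated cut avoids $K_2=K_2(F)$, since a node of $K_2$ has fewer than $q/2$ non-neighbors.

A *step* computes a cheapest extreme point $x$ for the currently violated cuts. Its cost is at most $\tau$. The step then looks for a wide tight cut $Q$. If there is one, then one of the cuts $M(ut,u)$ is wide, so the search is polynomial. There are three outcomes.

**(a) No tight cut is wide.** By (∗) and Lemma 2.2(i) for sink shores, $x$ is integral. Buying it completes the solution at cost at most $\tau$.

**(b) $|S_Q|\ge k$.** Also $|T_Q|\ge k$. With respect to $x$, buy a pivot cover of $Q$, an area cover of $V\setminus S_Q$ for source shores, and an area cover of $V\setminus T_Q$ for sink shores. Every violated cut is now covered. No arc is charged by all three purchases, so they cost at most $2\tau$.

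**(c) $|S_Q|<k$.** If $|S_Q|<\mu(F)$, return $Q$. Otherwise buy a pivot cover of $Q$, at cost at most $\tau$. Since $|V\setminus T_Q|<2k\le q/2$, the sink shore of every wide cut meets $T_Q$. So from now on the source shore of every wide violated cut avoids $S_Q$.

Suppose first that $\mu(F)=k-|K_1|$, where $K_1=K_1(F)$. Perform one step. If we have neither finished nor returned a cut, we hold a set $S_Q$ with $\mu(F)\le|S_Q|<k$. By (2.1) it is disjoint from $K_1$, so $|S_Q\cup K_1|\ge k$.

Buy an area cover of $V\setminus(S_Q\cup K_1)$. Every wide violated cut now has a node of $K_1$ in its source shore, so that shore has more than $k$ nodes. The next step therefore has outcome (a) or (b). The total cost is at most $\tau+\tau+2\tau$.

Suppose now that $\mu(F)=(k-|K_2|)/2$. Perform two steps. If we finish during them, the cost is at most $3\tau$. Otherwise, unless a cut was returned, we hold sets $S_Q$ and $S_{Q'}$, each of size at least $\mu(F)$. The sets $S_Q$, $S_{Q'}$ and $K_2$ are pairwise disjoint, so their union has at least $k$ nodes.

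Buy an area cover of the complement of this union. No wide violated cut remains, so the next step has outcome (a). The total cost is again at most $4\tau$. ∎

### 2.3 Proof of Theorem 2.2

Write $N$ for $N_J$. If $S\in\mathcal S$ meets a set $B$, then $N[S]$ and $N[B]$ share at least $k+1$ nodes. By (2.1), adding $S$ to $B$ increases $|N[B]|$ by less than $|S|$.

Start with $B=\{v\}$ for any $v\in C$. Then $|N[B]|<k+s\le2k$. While $|B|<m$ we maintain the invariant
$$|N[B]|\le2k+14|B|. \tag{2.2}$$

By hypothesis, some $w\in C$ has at least $7s/6$ neighbors outside $N[B]$. Take a shortest sequence $S_1,\dots,S_j$ in $\mathcal S$ such that $S_1$ meets $B$, consecutive sets intersect, and $w\in S_j$. By minimality, $S_2,\dots,S_j$ avoid $B$, and no node lies in more than two of the sets. Put $L=|S_2|+\dots+|S_j|$.

Add the sets to $B$ in order. Then $|B|$ grows by at least $L/2$. The growth of $|N[B]|$ is at least $7s/6$ and less than $s+L$. Hence $s<6L$, so $|N[B]|$ grows by less than $7L$, and (2.2) is preserved.

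We stop as soon as $|B|\ge m$, possibly in the middle of a sequence, say after adding $S_i$. Let $B_0$ be the set at the start of that sequence, and let $\nu$ be the number of nodes added by $S_1,\dots,S_{i-1}$. Then $|B_0|+\nu<m$, and the sets $S_2,\dots,S_{i-1}$ have total size at most $2\nu$. Therefore
$$|N[B]|\le2k+14|B_0|+2\nu+2s\le14m+4k.\qquad∎$$

## 3 Algorithm for undirected graphs (Proof of Theorem 1.1(ii))

We apply Lemma 2.2 to the bidirected graph, give both arcs of an edge $e$ the value $x_e$, and buy the underlying edges. This gives two operations.

- An area cover of $U$, where $|U|\le q$, costs at most $\sum_ec_ex_e|e\cap U|$. Afterwards no violated cut has a shore inside $U$, and every node of $U$ has degree at least $k$. (We use the last fact only for area covers with $J=\emptyset$.)
- A pivot cover of $Q$ costs at most $\sum_ec_ex_e|e\cap(S_Q\cup T_Q)|$. Afterwards no violated cut crosses $Q$ or $Q^*$.

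The following statement is proved in Section 3.3. It holds for all $n$ and $k$.

**Theorem 3.1.** *Let $F$ have minimum degree at least $k$, and let $0<s\le q/6$. Let $x$ be an extreme point of $\mathcal P(\mathcal F_F)$ that is not half-integral. Then one can find in polynomial time either a cut $X\in\mathcal F_F$ with $|S_X|<s$, or a tight cut with both shores of size at least $2s$.*

**Corollary 3.1.** *Let $F$ have minimum degree at least $k$, and let $0<s\le k\le q/6$. One can find in polynomial time either a cut $X\in\mathcal F_F$ with $|S_X|<s$, or an edge set $I$ with $c(I)\le2\tau$ and the following property. The boundary of each cut in $\mathcal F_{F\cup I}$ contains a shore, of size at least $2s$, of some cut in $\mathcal F_F$.*

*Proof.* Take a cheapest extreme point $x$ of $\mathcal P(\mathcal F_F)$. If it is half-integral, its support covers every violated cut and costs at most $2\tau$.

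Otherwise apply Theorem 3.1. If it gives a tight cut $Q$, buy a pivot cover of $Q$ and an area cover of $\Gamma_Q$, both with respect to $x$. Together they cost at most $2\tau$. A cut $Y$ that crosses neither $Q$ nor $Q^*$ has a shore inside $\Gamma_Q$, or has a shore of $Q$ inside $\Gamma_Y$. The area cover excludes the first possibility. ∎

### 3.1 The algorithm

Compute $J$ with minimum degree at least $k$ and $c(J)\le2\tau$, by solving the bidirected degree problem. Let $J(A)$ be the set of edges of $J$ with an end in $A$. Among any $t/\varepsilon$ or more nodes there is a set $A$ of $t$ nodes with $c(J(A))\le4\varepsilon\tau$. We call this a *cheap choice*.

A *hub* is a node of degree at least $2k/\varepsilon$ in $J$. Let $K$ be the set of hubs. Let $I_0$ consist of the $2k$ cheapest edges of $J$ at each hub, so $c(I_0)\le4\varepsilon\tau$. By (2.1), once $I_0$ is bought, a violated shore that contains a hub has more than $k$ nodes.

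If $|K|\ge k$, buy $I_0$ and an area cover of $V\setminus K$. Every violated shore then contains a hub. Corollary 3.1 with $s=k$ completes the solution, at total cost at most $(4+4\varepsilon)\tau$.

So assume $k'=k-|K|\ge1$. For a node $u$, let $g(u)$ be its number of $J$-neighbors outside $K$, and let $h(u)$ be $k$ minus its number of $J$-neighbors in $K$. Then
$$k'\le h(u)\le\min\{k,\,g(u)\}.$$
The next statement is proved in Section 3.2.

**Theorem 3.2.** *Let $\Pi$ be a set of $3k$ nodes, each with $h(u)\le h_0$, where $h_0\le k$. Let $F\supseteq I_0\cup J(\Pi)$. One can find in polynomial time either an edge set $I$ with $c(I)\le4\tau$ such that $F\cup I$ is $k$-connected, or a cut $X\in\mathcal F_F$ with $S_X\cap\Pi\ne\emptyset$ and $|S_X|<\frac34h_0$.*

**Corollary 3.2.** *Let $\Pi$ and $h_0$ be as in Theorem 3.2. Suppose we are given a set $W$ with $|W|\ge k$, and an edge set $F_0\supseteq I_0\cup J(\Pi)$ with $c(F_0)\le12\varepsilon\tau$. Suppose that every shore of a cut in $\mathcal F_{F_0}$ that meets both $\Pi$ and $W$ has size at least $\frac34h_0$. Then a solution of cost at most $(6+12\varepsilon)\tau$ can be found.*

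*Proof.* Add an area cover of $V\setminus W$ to $F_0$, and apply Theorem 3.2. Every violated shore now meets $W$, so no cut can be returned. ∎

Let $h_1$ be the $\lceil n/4\rceil$-th smallest value of $h$. We distinguish three cases.

**Case 1: at least $n/4$ nodes have $g\ge2h_1$.** Make a cheap choice $W$ of $k$ such nodes, and a cheap choice $\Pi$ of $3k$ nodes with $h\le h_1$. Put $F_0=I_0\cup J(\Pi)\cup J(W)$.

If $S$ meets both $\Pi$ and $W$, then $N_{F_0}[S]$ contains at least $k-h_1$ hubs and at least $2h_1$ other nodes. By (2.1), Corollary 3.2 applies with $h_0=h_1$.

**Case 2: at least $k'$ non-hubs have $g\ge2h_1/\varepsilon$.** Let $W$ consist of $K$ and $k'$ such nodes. At each of these $k'$ nodes, take the $2h_1$ cheapest edges of $J$ to non-hubs. These edges cost at most $4\varepsilon\tau$. Let $F_0$ consist of them and $I_0\cup J(\Pi)$, with $\Pi$ as in Case 1.

A violated shore that contains a hub has more than $k$ nodes. For any other shore meeting $\Pi$ and $W$, the count of Case 1 holds. So Corollary 3.2 applies again.

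**Case 3: neither case holds.** More than $n/2$ nodes have $h_1\le h<2h_1$. Split this range into 16 equal intervals, take the most populated one, and omit the hubs. We obtain a set $D$ of at least $n/33$ non-hubs such that
$$\tfrac{15}{16}h_0\le h(u)\le h_0\quad(u\in D),\qquad\text{where } h_0=\max_{u\in D}h(u)\ge h_1 .$$
Put $s=\frac34h_0$ and $m=k/\varepsilon$.

*Claim.* If $|Z|\le14m+4k$, then fewer than $\varepsilon n$ nodes of $D$ have fewer than $7s/6$ neighbors outside $Z$ in $J$.

*Proof.* We have $|Z|\le18k/\varepsilon$. Fewer than $k'$ non-hubs have $g\ge2h_1/\varepsilon$, and every non-hub has $g<2k/\varepsilon$. Since $k'\le h_1\le h_0$,
$$\sum_{z\in Z\setminus K}g(z)\le\frac{18k}{\varepsilon}\cdot\frac{2h_1}{\varepsilon}+k'\cdot\frac{2k}{\varepsilon}\le\frac{38kh_0}{\varepsilon^2}.$$
So at most $608k/\varepsilon^2<\varepsilon n$ nodes of $D$ have more than $h_0/16$ neighbors in $Z\setminus K$. Every other node of $D$ has at least $\frac78h_0=\frac76s$ non-hub neighbors outside $Z$. ∎

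As in Section 2.1, maintain a partition of $V$ into classes, initially singletons. While every class has fewer than $\varepsilon n$ nodes of $D$, do the following.

1. Greedily form disjoint unions of classes, each with between $\varepsilon n$ and $2\varepsilon n$ nodes of $D$. There are at least $1/(66\varepsilon)-1/2\ge1/(100\varepsilon)$ such unions, and each has at most $q$ nodes. So one of them, $U$, has an area cover of cost at most $200\varepsilon\tau$.
2. Let $F$ be $J$ together with this area cover, and let $\Pi$ be any $3k$ nodes of $U\cap D$. Apply Theorem 3.2. If it completes $F$, stop with cost at most $(6+200\varepsilon)\tau$.
3. Otherwise we obtain a violated shore of size less than $s$. It meets $U$ and is not contained in $U$. Record it, merge the classes that it meets, and discard $F$.

If the algorithm does not stop, then after fewer than $n$ iterations some class has at least $\varepsilon n$ nodes of $D$. By the Claim, Theorem 2.2 applies to the sets recorded in this class. It gives $B$ with $|B|\ge k/\varepsilon$ such that $Z=N_J[B]$ has at most $14m+4k$ nodes.

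Make a cheap choice $W$ of $k$ nodes of $B$. By the Claim, at least $n/33-\varepsilon n\ge3k/\varepsilon$ nodes of $D$ have at least $7s/6$ neighbors outside $Z$. Make a cheap choice $\Pi$ of $3k$ of them. Put $F_0=I_0\cup J(\Pi)\cup J(W)$.

If $S$ meets both $W$ and $\Pi$, then $|N_{F_0}[S]|\ge k+1+7s/6$. By (2.1), Corollary 3.2 applies. This proves Theorem 1.1(ii). ∎

### 3.2 Proof of Theorem 3.2

Put $s=\frac34h_0$. An *attempt* with a set $R\subseteq\Pi$ of $k$ nodes adds to $F$ an area cover of $V\setminus R$. After that, all degrees are at least $k$ and every violated shore meets $R$. The attempt then applies Corollary 3.1. It costs at most $4\tau$.

If the attempt finds a shore of size less than $s$, we return its cut. If it produces a $k$-connected graph, we are done. Otherwise a violated cut $Y$ remains, and $\Gamma_Y$ contains a violated shore of size at least $2s$. That shore has fewer than $k$ nodes, so it contains no hub. Therefore
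$$|\Gamma_Y\cap K|<k-\tfrac32h_0 . \tag{3.1}$$

Make a first attempt with any $R$, and suppose it leaves a violated cut $Y$. Each shore of $Y$ contains a node of $R$. This node has at least $k-h_0$ hub neighbors, all in its own shore or in $\Gamma_Y$. By (3.1), each shore of $Y$ contains more than $h_0/2$ hubs.

Since $|\Pi|=3k$ and $|\Gamma_Y|<k$, some shore of $Y$, say $T_Y$, contains at least $k$ nodes of $\Pi$. Discard the first attempt and make a second one with $R\subseteq\Pi\cap T_Y$.

The nodes of the new $R$ have no $J$-neighbors in $S_Y$. So their hub neighbors lie in $K\setminus S_Y$, which has fewer than $k-h_0/2$ nodes. Any two of them therefore have more than
$$2(k-h_0)-(k-h_0/2)=k-\tfrac32h_0$$
common hub neighbors.

A cut left violated by the second attempt would have a node of $R$ in each shore. Its boundary would contain all their common neighbors, contradicting (3.1). So the second attempt completes $F$ or returns a cut. ∎

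### 3.3 Proof of Theorem 3.1

All degrees are at least $k$, so every violated cut has $|T_X|\le q-1$. Put $\eta(X)=q+1-|T_X|$. Then $2\le\eta(X)\le|S_X|$, and shrinking $S_X$ to $\eta(X)$ nodes leaves a violated cut.

Compute all the cuts $M(ut,v)$, for both orientations of each edge in the support of $x$. If one of them has $\eta<s$, shrink it and return it. Otherwise, as every tight cut lies above one of them,
$$|S_X|\ge\eta(X)\ge s\quad\text{for every tight cut }X. \tag{3.2}$$

If some $M(ut,v)$ has both shores of size at least $2s$, return it. Otherwise, for each $ut$, join one at a time those cuts $M(ut,v)$ whose source shore has fewer than $2s$ nodes. If the source shore of the join reaches size $2s$, then at that moment its size is below $4s$. The sink shore then has more than $q-4s\ge2s$ nodes, and we return the join.

This search succeeds whenever some tight cut $X$ has both shores of size at least $2s$. Indeed, let $ut$ be a support edge covering $X$. Each $M(ut,v)$ with $v\in S_X$ has a sink shore of size at least $2s$. Hence its source shore has fewer than $2s$ nodes, and it takes part in the join.

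It remains to show that $x$ is half-integral if every tight cut has a shore of size less than $2s$. Take $\mathcal L$ from Lemma 2.1, and reverse members so that $|S_X|<2s$ for all of them. Then $|T_X|>q-2s>2s$. By (∗), members with intersecting source shores are comparable, so we may difference the rows. The column of an edge $uv$ is the sum of the columns of the arcs $uv$ and $vu$.

*Claim.* If both arcs cover members of $\mathcal L$, then neither arc has an entry $-1$.

*Proof.* Suppose that the arc $uv$ covers $X$ but not its parent $Y$, and that the arc $vu$ covers $X'$. Let $Q$ be the reverse of $X'$.

The arc $uv$ covers both $X$ and $Q$, so these cuts cross and are comparable. Since $|S_Q|>2s$, we have $S_X\subseteq S_Q$.

The cuts $Y$ and $Q$ are incomparable, because $|S_Q|>|S_Y|$ and $v\in T_Q\setminus T_Y$. So they are not uncrossable. Their source shores both contain $u$, and (∗) gives $|S_Y\cup S_Q|\ge q+1$. Hence $|S_Y\setminus S_Q|\ge\eta(X')$. By (3.2),
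$$|S_Y|\ge|S_X|+|S_Y\setminus S_Q|\ge2s,$$
a contradiction. ∎

So in every column the absolute values of the entries sum to at most 2. View the rows as nodes and the columns as edges, loops or half-edges. The matrix is nonsingular, so each connected component is a tree with one extra edge, loop or half-edge. The determinant of such a component is $\pm1$ or $\pm2$. The right-hand sides are integers, so $x$ is half-integral. ∎

## 4 Algorithm for all n and k (Proof of Theorem 1.2)

We use the following result of Belgi and Nutov. It combines their Lemmas 3 and 4, as in the proof of their Theorem 2, with the parameters $(t,L)=(q/8,7)$.

**Lemma 4.1** ([2]). *In a directed instance, let $J$ have all in-degrees and out-degrees at least $k$. Then all $X\in\mathcal F_J$ with $|S_X|<q/8$ can be covered in polynomial time, at cost at most 7 times the LP value.*

Buy a cheapest undirected edge set $J$ of minimum degree at least $k$. This is a $b$-matching problem, and $c(J)\le\mathsf{opt}$. Apply Lemma 4.1 to the bidirected graph, at cost at most $14\tau$. Every violated shore now has size at least $s=q/8$. We show how to finish at cost $5\tau$.

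Call an edge *live* if it covers a currently violated cut. Let $\chi(a)$ count the pivots chosen so far that have node $a$ in a shore. A live edge $e=ab$ has *price* $(5-\chi(a)-\chi(b))\,c_e$.

Repeat the following. Compute an extreme point $x$ of minimum price for the violated cuts, using only live edges. If $x$ is half-integral, buy its support and stop. Otherwise Theorem 3.1 gives a tight cut $Q$ with both shores of size at least $q/4$, and we buy a pivot cover of $Q$. This covers $Q$, so each iteration buys a new edge.

**Lemma 4.2.** *Every live edge $ab$ has $\chi(a)+\chi(b)\le3$.*

*Proof.* Let $Y$ be a violated cut with $a\in S_Y$ and $b\in T_Y$. For each earlier pivot with $a$ in a shore, consider its opposite shore. These $\chi(a)$ sets and $T_Y$ are pairwise disjoint, since no cut that is violated after a pivot cover crosses that pivot or its reverse. All of them consist of non-neighbors of $a$ in $J$, and there are at most $q-1$ such nodes. Hence $\chi(a)\,q/4\le q-1-|T_Y|$.

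Similarly, $\chi(b)\,q/4\le q-1-|S_Y|$. Adding the two inequalities and using $|S_Y|+|T_Y|>q$ gives $\chi(a)+\chi(b)<4$. ∎

So every live edge has price at least $2c_e$. Let $\Phi$ be the current minimum price of a fractional solution. Initially $\Phi\le5\tau$.

A pivot cover costs at most $\sum_ej_ec_ex_e$, where $j_e\le2$ counts the ends of $e$ in the shores of $Q$. Each live edge either stays live and loses $j_ec_e$ of its price, or ceases to be live and loses all of it. The restriction of $x$ to the edges that stay live is still feasible. So $\Phi$ drops by at least the cost of the pivot cover. The support of the final half-integral point costs at most $2\sum_ec_ex_e\le\Phi$.

The total cost is at most $\mathsf{opt}+14\tau+5\tau\le20\,\mathsf{opt}$. ∎

## 5 Open problems

- Does ratio 6 hold for all $n$ and $k$? Our counting arguments need the neighborhood of a root set to be a small fraction of $V$.
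- For undirected graphs, can the ratio $4+\varepsilon$ of [15] be attained whenever $n/k$ exceeds a function of $\varepsilon$? Removing one of our two rooted covers would achieve this.
- What is the integrality gap of the LP when $k=o(n)$? Theorem 1.1 bounds it by $6+o(1)$.

## References

[1] A. Belgi and Z. Nutov. Constant-factor approximation algorithms for minimum-cost $k$-node-connectivity augmentation. arXiv:2611.35858, 2026.

[2] A. Belgi and Z. Nutov. Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs. arXiv:2612.09940, 2026.

[3] J. Cheriyan and L. A. Végh. Approximating minimum-cost $k$-node connected subgraphs via independence-free graphs. *SIAM J. Comput.*, 43(4):1342–1362, 2014.

[4] J. Cheriyan, S. Vempala, and A. Vetta. An approximation algorithm for the minimum-cost $k$-vertex connected subgraph. *SIAM J. Comput.*, 32(4):1050–1055, 2003.

[5] J. Fakcharoenphol and B. Laekhanukit. An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem. *SIAM J. Comput.*, 41(5):1095–1109, 2012.

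[6] L. Fleischer, K. Jain, and D. P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *J. Comput. Syst. Sci.*, 72(5):838–867, 2006. (Background for the uncrossing of set pairs.)

[7] A. Frank. Rooted $k$-connections in digraphs. *Discrete Appl. Math.*, 157(6):1242–1254, 2009.

[8] A. Frank and T. Jordán. Minimal edge-coverings of pairs of sets. *J. Combin. Theory B*, 65:73–110, 1995.

[9] T. Fukunaga, Z. Nutov, and R. Ravi. Iterative rounding approximation algorithms for degree-bounded node-connectivity network design. *SIAM J. Comput.*, 44(5):1202–1229, 2015.

[10] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001. (Background for the extreme point arguments.)

[11] S. Khuller and B. Raghavachari. Improved approximation algorithms for uniform connectivity problems. *J. Algorithms*, 21:434–450, 1996.

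[12] G. Kortsarz and Z. Nutov. Approximating node connectivity problems via set covers. *Algorithmica*, 37:75–92, 2003.

[13] G. Kortsarz and Z. Nutov. Approximating $k$-node connected subgraphs via critical graphs. *SIAM J. Comput.*, 35(1):247–257, 2005.

[14] Z. Nutov. An almost $O(\log k)$-approximation for $k$-connected subgraphs. In *SODA*, pages 912–921, 2009.

[15] Z. Nutov. A $(4+\epsilon)$-approximation for $k$-connected subgraphs. arXiv:1901.07246, 2019.
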